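# Smooth Subgradient Projectors: Entropy and the Topology of the Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The subgradient projector of a function $f$ is iterated to find a point of $C=\{f\le0\}$. Many functions have the same feasible set, and we ask how simple the iteration can be made by choosing $f$ well. We consider supercoercive $C^1$ functions on $\mathbb R^n$, $n\ge2$, that are $C^2$ outside $C$. In the first part, we bound the topological entropy of the subgradient projector from below in terms of $C$ alone. In the second part, we show that this bound is the exact infimum whenever every bounded component of $\mathbb R^n\setminus C$ is diffeomorphic to $\mathbb R^n$.

When $\mathbb R^n\setminus C$ is connected, the infimum is $\ln(1+\nu)$, where $\nu$ is the least number of critical points of a Morse function on $\mathbb R^n\setminus C$ tending to $-\infty$ at $C$ and to $+\infty$ at infinity. It equals $\ln2$ for the empty set, $\ln k$ for $k\ge1$ points, and $\ln(2t+2)$ for a smooth knot in $\mathbb R^3$ of tunnel number $t$. Again for connected $\mathbb R^n\setminus C$, some function in our class makes every orbit approach $C$ if and only if the complement of $C$ in the $n$-sphere is diffeomorphic to $\mathbb R^n$.

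**2020 Mathematics Subject Classification:** Primary 49J52, 37B40; Secondary 47H09, 57R70, 65H10.

**Keywords:** Feasibility problem, height function, Morse function, Newton's method, Polyak step, subgradient projector, topological entropy, tunnel number.

## 1 Introduction

The subgradient projector of a $C^1$ function $f:\mathbb R^n\to\mathbb R$ is

$$
G_f:x\mapsto\begin{cases}x-\dfrac{f(x)}{\|\nabla f(x)\|^2}\nabla f(x)&\text{if }f(x)>0\text{ and }\nabla f(x)\ne0,\\[1mm] x&\text{otherwise.}\end{cases}\tag{1}
$$

It goes back to Polyak [17], and its theory for convex functions is presented in [2]. Bauschke, Wang, Wang and Xu [3] extended that theory to nonconvex functions. Their global convergence results [3, Theorems 6.13 and 6.15] require $G_f$ to be quasi-nonexpansive, which forces its fixed point set to be convex. Yet a nonconvex feasible set can be described by many functions. This raises the following question:

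> Given a compact set $C$, how simple can the iteration of $G_f$ be made by a good choice of a smooth function $f$ with $\{f\le0\}=C$?

We measure complexity by topological entropy and let $f$ range over the supercoercive $C^1$ functions that are $C^2$ outside $C$. For $n\ge2$ and connected $\mathbb R^n\setminus C$, our answer is

$$
\inf_f h(G_f)=\ln\bigl(1+\nu(\mathbb R^n\setminus C)\bigr),
$$

where $\nu$ is the Morse number of Definition 2.2. In particular, every infeasible inequality in this class, convex or not, has a subgradient projector of entropy at least $\ln2$. For an arbitrary compact set we obtain lower and upper bounds. They coincide when the bounded components of the complement are diffeomorphic to $\mathbb R^n$.

The closest earlier results that we know concern one real or one complex variable. On the line, (1) is Newton's method wherever $f>0$. Its nonconvergent orbits were studied by Barna [1], Hurley and Martin [8], and Wong [21]; the infeasible equation $x^2+1=0$ is discussed in [18]. For a complex polynomial $P$, the map $G_{|P|^2}$ is a relaxed Newton map, whose entropy is the logarithm of its degree [9]. For infeasible convex inequalities, Orabona and D'Orazio [15] proved instability of the minimizer under growth assumptions and constructed a cycling example.

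Misiurewicz and Przytycki [12] proved that a $C^1$ self-map of a closed oriented manifold has entropy at least $\ln|\deg|$. Their theorem does not give ours. In general $G_f$ has no $C^1$ extension to the sphere, and when it has one, the degree may vanish, as it does for $f=1+\|\cdot\|^2$ and even $n$. We start instead from the formula for $\nabla\ln f$ in [3, Theorem 4.1]. It identifies the preimages of a point $y$ with the critical points of $f/\|\cdot-y\|$, so Morse theory counts them without signs. We then adapt the counting argument of [12].

The material is arranged in two parts. Part I consists of Sections 2–4. Section 2 relates preimages to critical points, Section 3 proves a stability property of the Morse number, and Section 4 establishes the lower bound (Theorem 4.5). Part II consists of Sections 5 and 6. Section 5 constructs subgradient projectors of small entropy (Theorem 5.4). Section 6 computes examples and characterizes the sets with connected complement that all orbits can be made to approach (Theorem 6.6).

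Throughout, $n\ge2$, and "smooth" means $C^\infty$ in all statements and proofs. We write $\operatorname{lev}_0f:=\{f\le0\}$, $\mathbf B(x,r)$ for a closed ball, $d_C$ for the distance to $C$, and $P_C$ for the projector onto $C$. The sphere is $\mathbb S^n:=\mathbb R^n\cup\{\infty\}$, with the inversion $Jx:=x/\|x\|^2$ as a chart at $\infty$. Recall that $\|Jx-Jy\|=\|x-y\|/(\|x\|\|y\|)$. For topological entropy $h_{\rm top}$, measure entropy $h_\mu$, and the variational principle, see [19].

# Part I. Lower bounds for the entropy

## 2 Entropy, height functions, and preimages

In this section we define the quantities to be compared and describe the preimages of a point under $G_f$.

**Definition 2.1** A function $f:\mathbb R^n\to\mathbb R$ is *admissible* if it is $C^1$ on $\mathbb R^n$, is $C^2$ on $\{f>0\}$, and is supercoercive, i.e., $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. In this case $G_f$ is $C^1$ on the open set $D:=\mathbb R^n\setminus\operatorname{Fix}G_f$, and we put

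$$
h(G_f):=\sup\{h_{\rm top}(G_f|_\Lambda)\mid \varnothing\ne\Lambda\subseteq D\text{ compact},\ G_f(\Lambda)\subseteq\Lambda\},
$$

with $\sup\varnothing:=0$. For a compact, possibly empty, set $C\subseteq\mathbb R^n$, we put

$$
h_{\min}(C):=\inf\{h(G_f)\mid f\text{ admissible},\ \operatorname{lev}_0f=C\}.
$$

Thus $h(G_f)$ only takes account of bounded orbits that stay away from $C$ and from the critical points of $f$.

**Definition 2.2** Let $O\subseteq\mathbb R^n$ be open with compact boundary. A continuous function $\varphi:O\to\mathbb R$ is a *height function* if $\varphi(x)\to-\infty$ as $x\to\partial O$, and $\varphi(x)\to+\infty$ as $\|x\|\to\infty$ in $O$. The *Morse number* $\nu(O)\in\{0,1,\dots,\infty\}$ is the least number of critical points of a smooth height function on $O$ whose critical points are nondegenerate. We put $\nu(\varnothing):=0$.

Height functions are proper. Given a compact set $C$, let $\Omega:=\mathbb R^n\setminus C$, let $\Omega_0$ be its unbounded component, and let $\Omega_1$ be the union of its bounded components, called the *holes* of $C$. Put

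$$
a:=\nu(\Omega_0),\qquad b:=\nu(\Omega_1),\qquad m:=\text{the number of holes}.\tag{2}
$$

Then $\nu(\Omega)=a+b$. A height function has a maximizer in every hole, so $b\ge m$. Equality holds if every hole is diffeomorphic to $\mathbb R^n$.

For integers $\alpha,\beta\ge0$, the matrix

$$
M(\alpha,\beta):=\begin{pmatrix}\alpha+1&\beta\\ \alpha&\beta-1\end{pmatrix}
\quad\text{has spectral radius}\quad
\rho(\alpha,\beta):=\frac{\alpha+\beta+\sqrt{(\alpha-\beta+2)^2+4\alpha\beta}}2 .
$$

One has

$$
\max\{\alpha+1,\ \alpha+\beta-1\}\le\rho(\alpha,\beta)\le\alpha+\beta+1.\tag{3}
$$

In particular, $\rho(\alpha,0)=\alpha+1$. We put $\rho(\alpha,\beta):=\infty$ if $\alpha$ or $\beta$ is infinite.

Let $f$ be admissible with $\operatorname{lev}_0f=C$. By a *preimage* of $y$ we mean a point $x\in D$ with $G_fx=y$. We call $y$ *regular* if $G_f'(x)$ is invertible at every preimage $x$. By Sard's theorem, almost every $y$ is regular. Define

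$$
\varphi_y(x):=\ln f(x)-\ln\|x-y\|\qquad(x\in\Omega\setminus\{y\}).
$$

**Lemma 2.3** *Let $f$ be admissible. Then the following hold:*

*(i) The preimages of $y$ are the critical points of $\varphi_y$. If $y$ is regular, these critical points are nondegenerate.*

*(ii) If $L,L'\subseteq\Omega$ are compact, then so is $\{x\in L\cap D\mid G_fx\in L'\}$.*

*Proof.* (i). We have $\nabla\varphi_y(x)=\nabla f(x)/f(x)-J(x-y)$, which cannot vanish outside $D$. On $D$, (1) gives $\nabla f(x)/f(x)=J(x-G_fx)$, as in [3, (16)]. Hence

$$
\nabla\varphi_y(x)=J(x-G_fx)-J(x-y).
$$

This vanishes exactly when $G_fx=y$, and then $\nabla^2\varphi_y(x)=-J'(x-y)\,G_f'(x)$. The matrix $J'(x-y)$ is invertible.

(ii). On this set $f(x)/\|\nabla f(x)\|=\|x-G_fx\|$ is bounded, so $\|\nabla f\|$ is bounded away from $0$. Its closure therefore lies in $D$, where $G_f$ is continuous. ■

**Remark 2.4** The equation $\nabla\varphi_y(x)=0$ has the form of the optimality condition for transport with logarithmic cost, familiar from reflector design [20].

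## 3 Stability of the Morse number

We need critical points that remain in a fixed compact set as $y$ varies. This section provides them with no regularity assumption on $C$.

**Fact 3.1** ([11, Theorems 4.8 and 8.1]) *Let $W$ be a compact connected manifold whose boundary is the disjoint union of closed manifolds $\partial_+W\ne\varnothing$ and $\partial_-W$. Consider Morse functions $\psi:W\to[-1,1]$ with $\psi^{-1}(\pm1)=\partial_\pm W$ and no critical points on the boundary. If one of them has $N$ critical points, including a local maximizer, then another has at most $N-2$ critical points.*

The limiting construction in the next proof follows the idea of Brown's monotone union theorem [5].

**Lemma 3.2** *Let $\varphi$ be a height function on $O$, and let $N\ge0$ be an integer. Let $(\varphi_k)$ be a sequence of functions with the following properties on every compact $L\subseteq O$: for large $k$, the function $\varphi_k$ is $C^2$ near $L$ and has at most $N$ critical points in $L$, all nondegenerate; and $\varphi_k\to\varphi$ uniformly on $L$. Then the following hold:*

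*(i) $\nu(O)\le N$.*

*(ii) If $O$ is connected and unbounded, and the $\varphi_k$ have local maximizers converging to a point of $O$, then $\nu(O)\le N-2$.*

*Proof.* Pass to a subsequence and approximate in the $C^2$ norm. We may then assume that $\varphi_k$ is smooth on $O_k:=\{|\varphi|<k+2\}$, that $|\varphi_k-\varphi|<1$ there, and that it has at most $N$ critical points there, all nondegenerate. The local maximizers in (ii) persist, with bounded values. The sets $W_k(t):=\{x\in O_k\mid|\varphi_k(x)|\le t\}$ are compact for $t\le k$, and

$$
W_k(t)\subseteq W_l(t+2)\quad\text{if }t+2\le l.\tag{4}
$$

Restrict $k$ to an infinite set along which the number of critical points is constant and the critical values converge in $[-\infty,+\infty]$. Then there is $A\ge1$ such that, for every $B>A$ and all large $k$, no critical value of $\varphi_k$ has modulus in $[A,B]$. In case (ii), take $A$ larger than the moduli of the local maximum values.

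Let $\Gamma$ be the group of diffeomorphisms of $O$ that preserve the sign of $\varphi$. Suppose that $1\le t_0<t_1<t_2<t_3\le k$ and that no critical value of $\varphi_k$ has modulus in $[t_0,t_3]$. Sliding along the gradient lines of $\varphi_k$ gives an element of $\Gamma$ that is the identity outside $\{t_0<|\varphi_k|<t_3\}$ and maps $W_k(t_1)$ onto $W_k(t_2)$.

Fix $j\ge A+7$ such that no critical value of $\varphi_j$ has modulus in $[A,A+7]$. Then $W:=W_j(A+7)$ is a compact manifold with interior $V:=\{|\varphi_j|<A+7\}$.

*Claim 1. For all compact $P\subseteq V$ and $L\subseteq O$, some $\gamma\in\Gamma$ fixes $P$ pointwise and satisfies $L\subseteq\gamma(V)$.*

Sliding for $\varphi_j$ gives $\theta\in\Gamma$ with $\theta(V)=V$ and $P\subseteq\theta(W_j(A+1))$. Choose $B>A+4$ with $|\varphi|\le B-1$ on $\theta^{-1}(L)$. For large $k$, sliding for $\varphi_k$ gives $\gamma_0\in\Gamma$ that fixes $W_k(A+3)$ pointwise and maps $W_k(A+4)$ onto $W_k(B)\supseteq\theta^{-1}(L)$. By (4), $W_j(A+1)\subseteq W_k(A+3)$ and $W_k(A+4)\subseteq V$. Hence $\gamma:=\theta\gamma_0\theta^{-1}$ works.

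*Claim 2. There is a diffeomorphism $H:V\to O$ that preserves the sign of $\varphi$.*

Exhaust $O$ by compact sets $L_i$, and start with $H_0:=\operatorname{Id}$ and $P_0:=\varnothing$. Given $H_i\in\Gamma$ and a compact $P_i\subseteq V$, apply Claim 1 to $P_i$ and $H_i^{-1}(L_{i+1})$. Put $H_{i+1}:=H_i\gamma$ and

$$
P_{i+1}:=P_i\cup H_{i+1}^{-1}(L_{i+1})\cup W_j\bigl(A+7-\tfrac1{i+1}\bigr)\subseteq V.
$$

The sequence $(H_i)$ is eventually constant on each compact subset of $V$. Its limit $H$ is an injective local diffeomorphism whose image contains every $L_i$. This proves Claim 2.

Put $\partial_\pm W:=\{\varphi_j=\pm(A+7)\}$, so that $\pm\varphi>0$ on $\partial_\pm W$. For every Morse function $\psi$ on $W$ with the boundary behaviour of Fact 3.1, Claim 2 shows that $\tan(\pi\psi/2)\circ H^{-1}$ is a height function on $O$. It is Morse and has as many critical points as $\psi$. The choice $\psi=\varphi_j/(A+7)$ proves (i). In case (ii), Claim 2 shows that $W$ is connected and $\partial_+W\ne\varnothing$, so Fact 3.1 applies. ■

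## 4 How much entropy does the feasible set force?

In this section $f$ is admissible, $G:=G_f$, $C:=\operatorname{lev}_0f$, and $a,b$ are given by (2). We first count preimages and then convert the count into entropy.

### 4.1 Counting preimages

Fix integers $0\le\alpha\le a$ and $0\le\beta\le b$, with $\beta\ge1$ if $\Omega_1\ne\varnothing$. Index the rows and columns of $M:=M(\alpha,\beta)$ by $\{0,1\}$. The compact sets $L_k:=\{|\ln f|\le k\}$ exhaust $\Omega$.

**Proposition 4.1** *For every compact $K\subseteq\Omega$ there is a compact $K'\subseteq\Omega$ such that, for $i,j\in\{0,1\}$, every regular $y\in K\cap\Omega_i$ has at least $M_{ij}$ preimages in $K'\cap\Omega_j$.*

*Proof.* Otherwise there are $i,j$ and regular points $y_k\to\bar y\in\Omega_i$ such that $y_k$ has at most $M_{ij}-1$ preimages in $L_k\cap\Omega_j$. By Lemma 2.3(i), these are the critical points of $\varphi_{y_k}$ in that set, and they are nondegenerate.

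*Case 1: $i\ne j$.* Then $\varphi_{\bar y}$ is a height function on $\Omega_j$. Lemma 3.2(i) gives $\nu(\Omega_j)\le M_{ij}-1$, which contradicts $M_{01}=\beta\le b$ or $M_{10}=\alpha\le a$.

*Case 2: $i=j$.* Write $\varphi_y=-\frac12\ln u_y$, where $u_y:=\|\cdot-y\|^2/f^2$. Choose a closed ball $B\subseteq\Omega_i$ centered at $\bar y$, and $\tau>0$ with $u_{\bar y}>2\tau$ on $\partial B$. Choose a smooth $\chi:[0,\infty)\to(0,\infty)$ with $\chi'>0$ and $\chi(t)=t$ for $t\ge\tau$.

For $y$ near $\bar y$, replace $\varphi_y$ on $B$ by $-\frac12\ln\chi(u_y)$. The resulting function $\tilde\varphi_y$ is $C^2$ on $\Omega_i$. Its critical points are those of $\varphi_y$, with nondegeneracy preserved, together with a nondegenerate local maximizer at $y$. Moreover, $\tilde\varphi_{\bar y}$ is a height function on $\Omega_i$.

Apply Lemma 3.2 to $(\tilde\varphi_{y_k})$ with $N=M_{ii}$. If $i=1$, part (i) gives $b\le\beta-1$. If $i=0$, part (ii) gives $a\le\alpha-1$. Both are impossible. ■

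Repeated use of Proposition 4.1 produces ever larger compact sets, so we also need a way to return to a fixed one. Choose $R>1$ with $C\subseteq\mathbf B(0,R-1)$, and put

$$
X:=\{y\mid\|G^ky\|>R\text{ for some }k\ge0\}.
$$

This is a Borel subset of $\Omega$, and it contains all preimages of its points.

**Lemma 4.2** *If $z\in\overline X\cap\partial\Omega$, then $f(z)=0$ and $\nabla f(z)=0$.*

*Proof.* Clearly $f(z)=0$. Suppose that $\nabla f(z)\ne0$. Choose $c>0$ and $r\in(0,1)$ such that $\|\nabla f(x)\|\ge c$ and $\|\nabla f(x)-\nabla f(x')\|\le c/2$ for $x,x'\in\mathbf B(z,r)$. Consider the neighborhood

$$
U:=\{x\mid\|x-z\|+2\max\{f(x),0\}/c\le r\}
$$

of $z$. If $x\in U$ and $f(x)>0$, then $\|Gx-x\|\le f(x)/c$, so $Gx\in\mathbf B(z,r)$. The linearization of $f$ at $x$ vanishes at $Gx$, whence $f(Gx)\le\frac c2\|Gx-x\|\le f(x)/2$. It follows that $G(U)\subseteq U\subseteq\mathbf B(0,R)$. Thus $U\cap X=\varnothing$, a contradiction. ■

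**Proposition 4.3** *If $\rho(\alpha,\beta)>1$, then there is a compact $K_0\subseteq\Omega$ in which every regular $y\in X$ has a preimage.*

*Proof.* The assumption implies that $\alpha+\beta\ge1$, and that $\alpha+\beta\ge2$ if $\Omega_1\ne\varnothing$. Hence $\nu(\Omega)\ge1$, and row $i$ of $M$ has a positive entry whenever $\Omega_i\ne\varnothing$.

Suppose that there are regular points $y_k\in X$ without a preimage in $L_k$. We may assume that $y_k\to\bar y$ in $\mathbb S^n$. Proposition 4.1 excludes $\bar y\in\Omega$.

If $\bar y=\infty$, then $\varphi_{y_k}+\ln\|y_k\|$ converges locally uniformly on $\Omega$ to the height function $\ln f$. If $\bar y\in\partial\Omega$, then $\varphi_{y_k}$ converges locally uniformly on $\Omega$ to $\varphi_{\bar y}$. This too is a height function, because $f(x)=o(\|x-\bar y\|)$ by Lemma 4.2. In both cases Lemma 3.2(i) gives $\nu(\Omega)=0$, a contradiction. ■

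### 4.2 From preimages to entropy

The following is a local form of the argument of Misiurewicz and Przytycki [12].

**Lemma 4.4** *Let $K\subseteq\mathbb R^n$ be compact, and let $T$ be a $C^1$ map from a neighborhood of $K$ to $\mathbb R^n$. Let $Y$ be a Borel set of positive measure and $d\ge1$ an integer. Suppose that for almost every $y\in Y$, the equation $Tx=y$ has at least $d$ solutions in $K\cap Y$. Then $\Lambda:=\{x\mid T^kx\in K\text{ for all }k\ge0\}$ is nonempty and compact, and $h_{\rm top}(T|_\Lambda)\ge\ln d$.*

*Proof.* The compact sets $K^{(k)}:=\{x\mid x,Tx,\dots,T^{k-1}x\in K\}$ decrease to $\Lambda$. Let $\lambda\ge1$ bound $|\det T'|$ on $K$. Fix $\theta\in(0,1)$, and choose $\eta\in(0,1)$ with $\eta^\theta\lambda<1$. Call $x\in K$ *good* if $|\det T'(x)|\ge\eta$, and *bad* otherwise. By compactness and the inverse function theorem, there is $\delta>0$ such that distinct good points with the same image are at least $\delta$ apart.

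Let $B_k$ be the set of $x\in K^{(k)}$ for which at least $\theta k$ of the points $x,\dots,T^{k-1}x$ are bad. The area formula gives

$$
\operatorname{vol}T^k(B_k)\le(\eta^\theta\lambda)^k\operatorname{vol}K\to0.
$$

The exceptional points of $Y$ and all their forward images form a null set. For large $k$, we can therefore pick $y\in Y$ outside this null set and outside $T^k(B_k)$.

Build a tree of depth $k$ with root $y$. At each node choose $d$ points of $K\cap Y$ that are mapped to it. If all are good, keep them all as children; otherwise keep just one bad point. No leaf lies in $B_k$, so every branch passes at least $(1-\theta)k$ nodes with $d$ children. Hence there are at least $d^{(1-\theta)k}$ leaves. They lie in $K^{(k)}$, and the orbits of any two are at least $\delta$ apart at some time less than $k$. In particular, $\Lambda\ne\varnothing$.

Fix $q\ge1$. Let $E_q\subseteq\Lambda$ be a smallest set such that every $x\in\Lambda$ satisfies $\max_{0\le i<q}\|T^ix-T^ie\|<\delta/2$ for some $e\in E_q$. By compactness, the same holds for all $x\in K^{(l)}$ and some $l\ge q$. Cover $K$ by $c$ open balls of radius $\delta/2$.

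For a leaf $x$, record a point of $E_q$ for each $T^{iq}x$ with $iq\le k-l$, and record a ball for each remaining time less than $k$. Distinct leaves have distinct records, so

$$
d^{(1-\theta)k}\le(\#E_q)^{k/q}c^{\,l}.
$$

Letting $k\to\infty$ gives $q^{-1}\ln\#E_q\ge(1-\theta)\ln d$. Now let $q\to\infty$, and then $\theta\downarrow0$. ■

**Theorem 4.5 (lower bound)** *Let $f$ be admissible, and let $a,b$ be given by (2) for $C=\operatorname{lev}_0f$. Then*

$$
h(G_f)\ge\ln\rho(a,b).
$$

*Proof.* In view of (3), it suffices to show that $h(G)\ge\ln\rho$ for $\rho:=\rho(\alpha,\beta)$, with $\alpha,\beta$ as in Section 4.1. We may assume that $\rho>1$.

If $\beta\ge1$, then $M$ is nonnegative and has the positive eigenvector $(\beta,\rho-\alpha-1)^\top$ for $\rho$. If $\beta=0$, then $\Omega_1=\varnothing$ and row $0$ of $M$ is $(\rho,0)$. In both cases there is $c>0$ such that, for every $q$, row $i$ of $M^q$ has sum at least $c\rho^q$ whenever $\Omega_i\ne\varnothing$.

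Take $K_0$ from Proposition 4.3, and enlarge it so that $Y:=K_0\cap X$ has positive measure. Define $K_{i+1}:=K_i'$ by Proposition 4.1, and fix $q\ge1$. Consider the chains

$$
y_0\in K_0,\quad y_1\in K_1,\quad\dots,\quad y_q\in K_q,\quad y_{q+1}\in K_0,
$$

in which each point is a preimage of the preceding one. By Lemma 2.3(ii), their endpoints $y_{q+1}$ form a compact set $K$, and $T:=G^{q+1}$ is $C^1$ near $K$.

Since $G|_D$ maps null sets to null sets, almost every $y_0\in Y$ is regular together with all its iterated preimages. By Propositions 4.1 and 4.3, at least $c\rho^q$ chains start at such a point. Their endpoints are distinct and lie in $K\cap Y$.

Lemma 4.4 yields a compact $T$-invariant set $\Lambda\subseteq K$ with $h_{\rm top}(T|_\Lambda)\ge\ln(c\rho^q)$. The set $\Lambda\cup G\Lambda\cup\dots\cup G^q\Lambda$ is a compact $G$-invariant subset of $D$. Therefore $(q+1)h(G)\ge\ln c+q\ln\rho$. Let $q\to\infty$. ■

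# Part II. Sharpness and consequences

## 5 Subgradient projectors of small entropy

In this section $C$ is compact and $N:=a+b$ is finite. We show that rescaling a height function lets us prescribe the step size. We then estimate the entropy in the limiting case where the step size vanishes away from the critical levels.

### 5.1 Prescribing the step size

Let $g$ be a smooth height function on $\Omega$ with nondegenerate critical points $p_1,\dots,p_N$. Put $c_i:=g(p_i)$ and $\xi:=\nabla g/\|\nabla g\|^2$. For a smooth $w:\mathbb R\to[0,\infty)$ that is positive at every $c_i$, define $T_w:\mathbb S^n\to\mathbb S^n$ by

$$
T_wx:=\begin{cases}x-w(g(x))\,\xi(x)&\text{if }x\in\Omega\setminus\{p_1,\dots,p_N\},\\ \infty&\text{if }x\in\{p_1,\dots,p_N,\infty\},\\ x&\text{if }x\in C.\end{cases}
$$

**Lemma 5.1** *Below any positive continuous function on $\mathbb R$ there is a smooth $w_1>0$ with the following properties. Let $w_0\ge0$ be smooth, compactly supported, and positive at every $c_i$. Then:*

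*(i) The map $(s,x)\mapsto T_{w_0+sw_1}x$ is smooth on $[0,1]\times\mathbb S^n$.*

*(ii) For $s\in(0,1]$ there is a smooth admissible $f\ge0$ with $\operatorname{lev}_0f=C$ such that $D=\Omega\setminus\{p_1,\dots,p_N\}$ and $G_f=T_{w_0+sw_1}$ on $D$.*

*Proof.* Let $\chi\ge0$ be smooth and positive exactly on $(-1,1)$, and put $w_1:=\sum_{k\in\mathbb Z}\delta_k\chi(\cdot-k)$. The sets $\{|g-k|\le1\}$ are compact, and they contain no critical point when $|k|$ is large. Let $R_k\ge1$ bound the norm on $\{g\le k\}$. By a diagonal choice of small $\delta_k>0$, we obtain the prescribed upper bound and the following properties:

(a) $w_1$ and all its derivatives tend to $0$ at $-\infty$.

(b) $w_1(g)\xi$ and each of its partial derivatives, multiplied by any power of $1+\|x\|$, tend to $0$ as $|g(x)|\to\infty$.

(c) $w_1(g)$ times any finite product of partial derivatives of $g$ tends to $0$ as $g(x)\to-\infty$.

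(d) $w_1\le1/R_{k+2}$ on $[k,k+1]$ for $k\ge0$.

Write $w:=w_0+sw_1$. Recall that a smooth function on $\Omega$ that tends to $0$ at $\partial\Omega$ with all its derivatives extends smoothly by zero.

(i). Smoothness near $C$ follows from (b). At the $p_i$ and at $\infty$ we use the identity

$$
J(Jz-y)=\frac{z-\|z\|^2y}{1-2\langle z,y\rangle+\|z\|^2\|y\|^2},
$$

whose right side is smooth near $z=0$. Near $p_i$, take $z=\nabla g(x)/w(g(x))$ and $y=x$; the left side is then $-JT_wx$. Near $\infty$, take $z=Jx$ and $y=sw_1(g(x))\xi(x)$; the left side is then $JT_wx$, and (b) shows that $y$ extends smoothly to $z=0$.

(ii). Put $F(t):=\exp\int_0^t d\tau/w(\tau)$, and let $f:=F\circ g$ on $\Omega$ and $f:=0$ on $C$. Since $F/F'=w$, the assertions about $D$ and $G_f$ follow from (1).

By (a), for every $j$ the derivative $(\ln(F/w^j))'=(1-jw')/w$ is positive near $-\infty$. Hence $F=O(w^j)$ there. By induction, $F^{(j)}$ is $Fw^{-j}$ times a polynomial in $w$ and its derivatives. Thus $F^{(j)}=O(w)$ near $-\infty$ for every $j\ge0$. The chain rule and (c) now show that $f$ is smooth.

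Finally, if $k$ is large and $k+1\le g(x)\le k+2$, then (d) gives $f(x)\ge\exp R_{k+2}\ge\exp\|x\|$. Hence $f$ is supercoercive. ■

### 5.2 The limiting map

**Proposition 5.2** *One can choose $g$ as in Section 5.1, and $w_0$ as in Lemma 5.1, such that*

$$
h_{\rm top}(T_{w_0})\le\ln\rho(N-m,m).
$$

*Proof.* If $N=0$, take $w_0=0$. Assume that $N\ge1$.

*Step 1: choice of $g$.* Multiply $g$ by a positive constant so that distinct critical values differ by at least $1$. Every hole contains a local maximizer, so we may assume that $p_1,\dots,p_m$ are local maximizers.

Choose subspaces $U_i$ whose codimension is the Morse index of $p_i$. If $U_i\ne\{0\}$, we require that $P_{U_i}(p_j-p_i)\ne0$ for all $j\ne i$. We may assume that near $p_i$,

$$
g(p_i+u+v)=c_i+\tfrac12\bigl(\|u\|^2-\|v\|^2\bigr)\qquad(u\in U_i,\ v\in U_i^\perp).\tag{5}
$$

Indeed, the Morse lemma gives (5) after a local change of variables fixing $p_i$. Composing with a reflection if necessary, we can make this change preserve orientation. By the disc theorem [16], its germ extends to a diffeomorphism supported in a small ball about $p_i$, and we compose $g$ with these diffeomorphisms.

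*Step 2: choice of $w_0$.* Take $\Delta\in(0,1]$ with $\|p_i-p_j\|\ge\Delta$ for $i\ne j$. Take $r\in(0,\Delta/4]$ so small that (5) holds near $B_i:=\mathbf B(p_i,r)\subseteq\Omega$ and that, whenever $U_i\ne\{0\}$ and $j\ne i$,

$$
y\mapsto\frac{P_{U_i}(y-p_i)}{\|P_{U_i}(y-p_i)\|}\quad\text{is well defined and }\tfrac1{4r}\text{-Lipschitz on }B_j.\tag{6}
$$

Let $Q$ be the compact set of points $x\in\Omega$ with $\min_i|g(x)-c_i|\le1$ and $\min_i\|x-p_i\|\ge r/2$. Choose $\eta\in(0,r^2/2)$ with $5\eta\max_Q\|\xi\|<r/2$. Choose $\varepsilon>0$ such that $\varepsilon\le\min\{\eta,\Delta^2/20\}$ and

$$
x-t\xi(x)\in\Omega,\qquad|g(x-t\xi(x))-g(x)+t|\le t/2\qquad(x\in Q,\ 0\le t\le\varepsilon).\tag{7}
$$

Let $\omega:\mathbb R\to[0,1]$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\eta/2,\eta/2]$, and positive exactly on $(-\eta,\eta)$. Put $w_0:=\varepsilon\sum_c\omega(\cdot-c)$, where $c$ runs over the distinct critical values, and put $T:=T_{w_0}$. For $x=p_i+u+v\in B_i\setminus\{p_i\}$, we have

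$$
Tx=p_i+(1-\kappa)u+(1+\kappa)v,\qquad\kappa=\kappa(x):=\frac{\varepsilon\,\omega(g(x)-c_i)}{\|x-p_i\|^2}.\tag{8}
$$

Since $(3\varepsilon/\Delta)^2\le\eta$, we also have

$$
\omega(g(x)-c_i)=1\quad\text{if }\|x-p_i\|\le3\varepsilon/\Delta.\tag{9}
$$

By the variational principle, it suffices to bound $h_\mu(T)$ for an ergodic invariant probability measure $\mu$ that is not a point mass.

*Step 3: $\mu$ is carried by $E:=\{x\in\bigcup_i(B_i\setminus\{p_i\})\mid\kappa(x)>0\}$.* We show that every $x\notin E$ has a convergent orbit. This is clear unless $x\notin\bigcup_jB_j$ and $x$ lies in a slab $S:=\{|g-c_i|<\eta\}$.

In that case put $x_k:=T^kx$, and suppose that $x_0,\dots,x_k\in Q\cap S$. By (7),

$$
\sum_{l=0}^kw_0(g(x_l))\le4\eta+\varepsilon\le5\eta,\qquad|g(x_{k+1})-c_i|<3\eta.
$$

So the path $x_0,\dots,x_{k+1}$ has length less than $r/2$. Therefore $x_{k+1}\in Q$, and $x_{k+1}$ either lies in $S$ or is fixed. By induction, the orbit has finite length.

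A recurrent point with a convergent orbit is fixed, and $\mu(\operatorname{Fix}T)=0$. By Poincaré recurrence, $\mu(E)=1$. Hence almost every orbit stays in $E$.

Call $x\in B_i$ a *jump point* if $Tx\in B_j$ for some $j\ne i$.

*Step 4: the case where the jump points have measure zero.* Then $\mu$ is carried by one ball $B_i$. By (8), $\|v\|$ increases strictly unless $v=0$, so recurrence gives $v=0$ almost everywhere. Hence $U_i\ne\{0\}$, so $N>m$, and $\rho(N-m,m)\ge2$ by (3).

The line $\mathbb Ru$ is constant along almost every orbit. By ergodicity, $\mu$ is carried by one line through $p_i$. On its intersection with $B_i$, the map $T$ is given by $t\mapsto t-\varepsilon\omega(t^2/2)/t$. This formula maps each open half-line increasingly onto $\mathbb R$, so it defines a two-fold covering of the circle $\mathbb R\cup\{\infty\}$. Such a covering has entropy $\ln2$ [13]. Thus $h_\mu(T)\le\ln2\le\ln\rho(N-m,m)$.

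*Step 5: the case where the jump points have positive measure.* Then almost every orbit stays in $E$ and contains infinitely many jump points. We consider only such orbits. Give $x\in B_i$ the label $(i,j)$ if it jumps to $B_j$. Otherwise give it the label $(i,+)$ if $\kappa(x)\le1$, and $(i,-)$ if $\kappa(x)>1$. We show that the labels along an orbit determine the orbit.

Consider an orbit segment $x_0,\dots,x_l\in B_i$ with $y:=Tx_l\in B_j$, $j\ne i$. Translate so that $p_i=0$, and write $x_k=u_k+v_k$ as in (5). We have $\Delta/2\le\|x_l-y\|\le\varepsilon/\|x_l\|$. Together with (8) and (9), this gives

$$
\|x_l\|\le2\varepsilon/\Delta,\qquad\kappa(x_l)>1,\qquad x_l=\varepsilon(2P_{U_i}-\operatorname{Id})J(x_l-y).\tag{10}
$$

Moreover,

$$
\|u_k\|>\|v_k\|\qquad(0\le k<l).\tag{11}
$$

Otherwise (8) would give $\|u_{l-1}\|\le\|v_{l-1}\|$, and so $\|x_{l-1}\|\le\sqrt2\|v_{l-1}\|\le\sqrt2\|x_l\|\le3\varepsilon/\Delta$. Then (8) and (9) would imply

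$$
\|v_l\|\ge\frac1{\sqrt2}\Bigl(\|x_{l-1}\|+\frac\varepsilon{\|x_{l-1}\|}\Bigr)\ge\sqrt{2\varepsilon}>\frac{2\varepsilon}\Delta,
$$

contrary to (10). In particular, $l=0$ if $U_i=\{0\}$. Thus the labels $(i,\pm)$ do not occur for $i\le m$.

Let $x_0',\dots,x_l'$ be a second segment with the same labels, and put $y':=Tx_l'$. We claim that

$$
\|x_0-x_0'\|\le\tfrac12\|y-y'\|.\tag{12}
$$

By (10), $\|x_l-x_l'\|\le(4\varepsilon/\Delta^2)(\|x_l-x_l'\|+\|y-y'\|)$. Since $4\varepsilon/\Delta^2\le1/5$, we get $\|x_l-x_l'\|\le\frac14\|y-y'\|$. This proves (12) if $l=0$.

Suppose that $l\ge1$. For $z=(t,v)$ in the convex cone $\{t>\|v\|\}\subseteq\mathbb R\times U_i^\perp$, put

$$
q(z):=\tfrac12(t^2-\|v\|^2),\qquad Z(z):=-\omega(q(z))\frac{(t,-v)}{\|z\|^2}.
$$

For every $\dot z=(\dot t,\dot v)$,

$$
\langle Z'(z)\dot z,\dot z\rangle=-\omega'(q)\frac{\langle\nabla q,\dot z\rangle^2}{\|z\|^2}+\omega(q)\frac{\dot t^2(t^2-\|v\|^2)+\|\dot v\|^2(t^2+\|v\|^2)-2\langle v,\dot v\rangle^2}{\|z\|^4}\ge0.
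$$

So $Z$ is monotone on the cone, and $\operatorname{Id}+\varepsilon Z$ does not decrease distances there.

By (11), the points $z_k:=(\|u_k\|,v_k)$ lie in the cone for $k<l$. By (8), $z_{k+1}$ equals $z_k+\varepsilon Z(z_k)$ up to a sign in the first coordinate, and that sign is given by the label. The same holds for the second segment. Hence

$$
\|z_0-z_0'\|\le\|z_l-z_l'\|\le\|x_l-x_l'\|\le\tfrac14\|y-y'\|.
$$

Also, $P_{U_i}y=\prod_{k=0}^l(1-\kappa(x_k))\,u_0\ne0$. By (10) and the equality of the labels, this product has the same sign for both segments. Now (6) gives

$$
\|x_0-x_0'\|\le\|z_0-z_0'\|+r\left\|\frac{u_0}{\|u_0\|}-\frac{u_0'}{\|u_0'\|}\right\|\le\tfrac12\|y-y'\|,
$$

which is (12). The orbits are bounded and jump infinitely often, so (12) shows that two orbits with the same labels coincide.

The partition by labels is therefore a one-sided generator for $\mu$. Consequently, $h_\mu(T)$ is at most the exponential growth rate of the number of label words. These words are paths in a directed graph on $\{1,\dots,N\}$, with one edge from $i$ to each $j\ne i$ and two loops at each $i>m$. The numbers of edges leading from a vertex to the classes $\{j>m\}$ and $\{j\le m\}$ are given by the rows of $M(N-m,m)$. The growth rate is thus at most $\ln\rho(N-m,m)$. ■

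### 5.3 The least entropy

**Fact 5.3** (Yomdin [22], Newhouse [14]) *Topological entropy is upper semicontinuous on the space of $C^\infty$ self-maps of a compact manifold, with the $C^\infty$ topology.*

**Theorem 5.4 (main result)** *Let $C\subseteq\mathbb R^n$ be compact, and let $a,b,m$ be given by (2). Then the following hold:*

*(i) If $a+b=\infty$, then $h_{\min}(C)=\infty$. Otherwise,*

$$
\ln\rho(a,b)\le h_{\min}(C)\le\ln\rho(a+b-m,\,m).
$$

*(ii) If every hole of $C$ is diffeomorphic to $\mathbb R^n$, then $h_{\min}(C)=\ln\rho(a,m)$.*

*(iii) If $\mathbb R^n\setminus C$ is connected, then $h_{\min}(C)=\ln\bigl(1+\nu(\mathbb R^n\setminus C)\bigr)$.*

*These statements remain true if the infimum defining $h_{\min}(C)$ is restricted to nonnegative $C^\infty$ admissible functions.*

*Proof.* (i). The lower bound is Theorem 4.5. For the upper bound, take $g$ and $w_0$ from Proposition 5.2, and let $f_s$ be the function of Lemma 5.1(ii). Lemma 5.1(i) and Fact 5.3 give

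$$
\limsup_{s\downarrow0}h(G_{f_s})\le\limsup_{s\downarrow0}h_{\rm top}(T_{w_0+sw_1})\le h_{\rm top}(T_{w_0})\le\ln\rho(a+b-m,m).
$$

(ii). Here $b=m$.

(iii). Here $b=m=0$. ■

**Remark 5.5** When $m<b$ and $a+b<\infty$, we do not determine $h_{\min}(C)$ exactly. By (3), its exponential lies between $a+b-1$ and $a+b+1$. We also do not claim that the infimum is always attained.

## 6 Which feasible sets admit a simple iteration?

In this section we evaluate $h_{\min}$ in examples and decide, for sets without holes, when it vanishes.

### 6.1 Infeasible, disconnected, and knotted problems

**Corollary 6.1 (infeasibility forces chaos)** *We have $h_{\min}(\varnothing)=\ln2$. In particular, let $f$ be admissible and convex. If $\operatorname{lev}_0f\ne\varnothing$, then every orbit of $G_f$ converges; otherwise $h(G_f)\ge\ln2$.*

*Proof.* A height function on $\mathbb R^n$ has a minimizer, and $\|\cdot\|^2$ has no other critical point. Hence $\nu(\mathbb R^n)=1$, and Theorem 5.4(iii) applies. Convergence in the feasible case is classical; see [3, Fact 5.12 and Theorem 6.13]. ■

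Positive entropy implies Li–Yorke chaos [4]. So for every positive admissible $f$ there are uncountably many bounded orbits, any two of which satisfy $\liminf\|x_k-y_k\|=0<\limsup\|x_k-y_k\|$.

**Corollary 6.2** *Let $C$ be nonempty and compact, with connected complement. Then $h_{\min}(C)\ge\ln\dim\check H^*(C)$, where Čech cohomology is taken over any field.*

*Proof.* We may assume that $a<\infty$. Let $g$ be a Morse height function with $a$ critical points. For $t$ below all critical values, the sets $C_t:=C\cup\{g\le t\}$ are compact manifolds with intersection $C$, and the inclusions between them are homotopy equivalences. Hence $\check H^*(C)\cong H^*(C_t)$. The Morse inequalities give

$$
a\ge\dim H^*(\mathbb R^n,C_t)=\dim\check H^*(C)-1.\qquad■
$$

**Example 6.3** If $C$ consists of $k\ge1$ points, then $h_{\min}(C)=\ln k$.

*Proof.* Corollary 6.2 gives the lower bound. After a compactly supported diffeomorphism, the points are the simple roots of a polynomial $P$ of degree $k$ on the first axis. The height function $\ln(P(x_1)^2+x_2^2+\dots+x_n^2)$ has $k-1$ critical points, all nondegenerate. ■

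In the plane, let $P$ be a complex polynomial whose roots are the $k$ given points. Then $G_{|P|^2}$ agrees on $D$ with $z\mapsto z-P(z)/(2P'(z))$. This rational map has degree $k$, and hence entropy $\ln k$ [9]. Thus the relaxed Newton map has the least entropy among the subgradient projectors of all admissible functions with these zeros as feasible set.

**Example 6.4** Let $C\subseteq\mathbb R^2$ be a circle together with one point outside it. Then $a=1$, as for two points, and $b=m=1$. Hence $h_{\min}(C)=\ln(1+\sqrt2)$.

Recall that a knot has *tunnel number* $t$ if its exterior has Heegaard genus $t+1$.

**Example 6.5** If $C\subseteq\mathbb R^3$ is a smooth knot of tunnel number $t$, then $h_{\min}(C)=\ln(2t+2)$. This is $\ln2$ for the unknot and $\ln4$ for the trefoil.

*Proof.* Let $E$ be the exterior of $C$ in $\mathbb S^3$. After cancellations, a handle decomposition of $E$ has one $0$-handle and no $3$-handle. Since $\chi(E)=0$, it then has $k$ handles of index $1$ and $k-1$ of index $2$. The least possible $k$ is the Heegaard genus. So the least number of handles is $2t+2$.

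Take a corresponding Morse function on $\operatorname{int}E\cong\mathbb S^3\setminus C$, with its minimizer at $\infty$. Composing with a decreasing diffeomorphism onto $\mathbb R$ gives a height function on $\Omega$. Thus $a\le2t+1$.

Conversely, let $g$ be a Morse height function with $a$ critical points, and let $A$ be large. The open cone over the surface $\{g=A\}$ is a neighborhood of $\infty$. By local homology, this surface is a $2$-sphere, and by Alexander's theorem $\{g\ge A\}\cup\{\infty\}$ is a ball. Hence $E':=\{g\ge-A\}\cup\{\infty\}$ has a decomposition with $a+1$ handles. Its interior is homeomorphic to $\mathbb S^3\setminus C$. Compact $3$-manifolds with homeomorphic interiors are homeomorphic [7], so $E'\cong E$ and $a+1\ge2t+2$. ■

### 6.2 When can every orbit approach $C$?

**Theorem 6.6** *Let $C\subseteq\mathbb R^n$ be compact, with connected complement. Then the following are equivalent:*

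*(i) $\mathbb S^n\setminus C$ is diffeomorphic to $\mathbb R^n$.*

*(ii) $C\ne\varnothing$, and there is an admissible $f$ with $\operatorname{lev}_0f=C$ such that $d_C(G_f^kx)\to0$ for every $x\in\mathbb R^n$.*

*(iii) There is an admissible $f$ with $\operatorname{lev}_0f=C$ and $h(G_f)<\ln2$.*

*Proof.* (i)⇒(ii). Clearly $C\ne\varnothing$. Let $\Phi:\mathbb S^n\setminus C\to\mathbb R^n$ be a diffeomorphism with $\Phi(\infty)=0$. Then $g:=-\ln\|\Phi\|$ is a height function on $\Omega$ without critical points. Apply Lemma 5.1 with $w_0=0$ and $s=1$. Since $g$ is proper, we can take $w_1$ so small that

$$
G_fx\in\Omega,\qquad g(G_fx)\le g(x)-\tfrac12w_1(g(x))\qquad(x\in\Omega).
$$

Then $g(G_f^kx)\to-\infty$ for $x\in\Omega$, and so $d_C(G_f^kx)\to0$.

(ii)⇒(iii). The set $D$ has no nonempty compact invariant subset, so $h(G_f)=0$.

(iii)⇒(i). By Theorem 4.5, $\Omega$ has a smooth height function $g$ without critical points. Choose $R$ with $C\subseteq\mathbf B(0,R)$, and $A$ with $\{g\ge A\}\cap\mathbf B(0,R)=\varnothing$. Sliding along gradient lines gives a diffeomorphism of $\mathbb S^n\setminus C$ that moves any prescribed compact set into $\{g\ge A\}\cup\{\infty\}\subseteq\mathbb S^n\setminus\mathbf B(0,R)$.

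Hence every compact subset of $\mathbb S^n\setminus C$ lies in an open subset diffeomorphic to $\mathbb R^n$. By the Brown–Stallings theorem [10], a manifold with this property is diffeomorphic to $\mathbb R^n$. ■

**Example 6.7** In Theorem 6.6(i), "diffeomorphic" cannot be replaced by "homeomorphic". There is an open set $U\subseteq\mathbb S^4$ that is homeomorphic but not diffeomorphic to $\mathbb R^4$ [6], and we may assume that $\infty\in U$. Put $C:=\mathbb S^4\setminus U$. Then $\mathbb R^4\setminus C$ is homeomorphic to the complement of a point, but $h_{\min}(C)\ge\ln2$.

**Remark 6.8** (i) Differentiability cannot be dropped. For a nonempty compact $C$, the function $d_C^2$ is locally Lipschitz and supercoercive, and its subgradient projectors are selections of $(\operatorname{Id}+P_C)/2$ [3, Corollary 3.11]. Every orbit converges along a segment to a point of $C$.

(ii) Supercoercivity cannot be weakened to coercivity. The positive convex function $f=\sqrt{1+\|\cdot\|^2}$ has $G_f=-J$ on $\mathbb R^n\setminus\{0\}$. This is an involution, so its entropy is zero.

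(iii) The lower bounds concern invariant sets, which may have Lebesgue measure zero. They do not rule out convergence from almost every starting point.
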